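# Oracle estimation of multiple change points in a generalised Ornstein–Uhlenbeck process with mean-reverting, unit-root and explosive regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Change-point theory for the periodic Ornstein–Uhlenbeck (OU) process assumes a fixed number of mean-reverting regimes, each occupying a fixed fraction of the record. We remove these restrictions. The regimes may be mean-reverting, unit-root or explosive, in any order, and their number may grow. One procedure recovers the number of changes under a spacing condition that is optimal up to a constant. It estimates each location as well, asymptotically, as the maximum likelihood estimator that knows every other parameter. Outside one class of speed changes, the error measured in observed information has a single parameter-free limit law. The proofs rest on a tail bound for the likelihood ratio that is uniform over all drift parameters and initial values.

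## 1. Introduction

Let $X$ be observed continuously on $[0,T]$ and satisfy

$$dX_t=\big(\mu^{(j)\top}\varphi(t)-a^{(j)}X_t\big)\,dt+\sigma\,dW_t,\qquad \tau_{j-1}<t\le\tau_j,\quad j=1,\dots,m+1. \tag{1.1}$$

Here $W$ is a standard Brownian motion, $\varphi$ is a known vector of $p$ periodic functions, and $0=\tau_0<\dots<\tau_{m+1}=T$. The number $m$, the change points $\tau_j$ and the parameters $\theta^{(j)}=(\mu^{(j)},a^{(j)})$ are unknown. We call $\mu^{(j)}$ the level and $a^{(j)}$ the speed. A positive speed describes a price that reverts to a seasonal mean. Zero speed describes a random walk, and a negative speed a bubble.

Dehling, Franke and Kott (2010) studied the maximum likelihood estimator (MLE) without changes, and Dehling et al. (2014) tested for one change. Chen, Mamon and Nkurunziza (2016) estimated a single change point. Nkurunziza and Fu (2019) developed restricted and shrinkage inference with several changes, and Lyu, Nasri and Rémillard (2025) treated sequential detection. All these papers concern positive speeds.

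Non-ergodic regimes have been studied mainly in first-order autoregressions; see Chong (2001), Pang et al. (2018), Pang, Du and Chong (2021) and Kurozumi and Skrobotov (2021, 2025). There the regimes follow a prescribed pattern, have lengths proportional to the sample size, and are analysed one transition at a time. Kejriwal (2017) estimates the number of switches between stationary and unit-root regimes.

Two results motivate this paper. The first is the main result of Chen, Mamon and Davison (2016) on (1.1). It assumes fixed $m$, positive speeds and regime lengths proportional to $T$. For shifts of size $v_T$, fixed or satisfying $T^{1/2-r}v_T\to\infty$ for some $r>0$, it gives $\hat\tau_j-\tau_j=O_p(v_T^{-2})$. The second is the theory of Verzelen et al. (2023) for the mean of independent observations; see also Cho and Kirch (2022). There, a jump of size $\kappa$ at distance $\Delta$ from its neighbours is detectable once $\kappa^2\Delta$ exceeds a multiple of $\log(T/\Delta)$, and it can then be located without logarithmic loss.

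We make three contributions.

First, we recover $m$ with probability $1-2\alpha$ under the condition $\kappa_j^2\Delta_j\ge C_0\log\{T/(\alpha\Delta_j)\}$, without ergodicity and without a bound on $m$. For parameters in any fixed finite subset of $\mathbb R^{p+1}$, regimes of length $C\log T$ suffice. In the setting of Chen, Mamon and Davison, $Tv_T^2\to\infty$ suffices.

Second, under the same condition with $\alpha\to0$, each estimated location is asymptotically equivalent to the oracle MLE, and

$$\hat\tau_j-\tau_j=O_p\Big(\big\{\kappa_j^2+(a^{(j+1)}-a^{(j)})^2X_{\tau_j}^2\big\}^{-1}\Big).$$

This one formula gives the rate $v_T^{-2}$ under mean reversion, and exponentially fast rates when a bubble ends. We also obtain confidence intervals whose construction does not depend on the kind of regime.

Third, we prove matching lower bounds. We also show that some restriction on shrinking shifts between explosive regimes is unavoidable.

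Our estimator differs from that of Chen, Mamon and Davison. It combines two familiar devices: aggregation of local tests from short to long intervals (Fryzlewicz, 2020; Pilliat, Carpentier and Verzelen, 2020; Jang and Walther, 2024) and local refitting (as in Verzelen et al., 2023). The new work lies in controlling the likelihood when the information matrix obeys no law of large numbers.

Section 2 states the assumptions, and Section 3 gives the uniform likelihood bound. Section 4 treats the location of a change point and Section 5 their number. Section 6 presents the algorithm, the main result (Proposition 6.1) and the lower bounds. Section 7 concludes. Proofs are in the appendices.

## 2. Problem description

The path determines $\sigma$, so we rescale to $\sigma=1$. We take $X_0$ to be non-random, which makes $X$ Gaussian. An initial value independent of $W$ is handled by conditioning. Put $d=p+1$ and

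$$\delta_j=\theta^{(j+1)}-\theta^{(j)}\neq0,\qquad \Delta_j=\min(\tau_j-\tau_{j-1},\,\tau_{j+1}-\tau_j).$$

A vector $u\in\mathbb R^d$ is split as $(u_\mu,u_a)$, and $|u|$ is its Euclidean norm.

**Assumption 1.** The function $\varphi$ is bounded, measurable and $1$-periodic, and $\int_0^1\varphi\varphi^\top dt$ is the identity matrix.

**Assumption 2.** For some $B\ge1$, all $|\theta^{(j)}|\le B$. Each change is assigned one of the following types, which defines its size $\kappa_j$.

- *Type I (change of speed).* The numbers $|a^{(j)}|$, $|a^{(j+1)}|$, $|\mu^{(j)}|^2$ and $|\mu^{(j+1)}|^2$ are at most $B|\delta_{j,a}|$. Here $\kappa_j=|\delta_{j,a}|^{1/2}$.
- *Type II (change of level).* We have $a^{(j)}=a^{(j+1)}=a$, with $a=0$ or $|a|\ge1/B$. Here $\kappa_j=|\delta_j|$.
- *Type III (any change under mean reversion).* We have $a^{(j)},a^{(j+1)}\ge1/B$ and $EX_{\tau_{j-1}}^2\le B$. Here $\kappa_j=|\delta_j|$.

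Every fixed pair of distinct parameters is of type I or II for a suitable $B$. Shrinking shifts around a mean-reverting parameter are of type III. Type I also covers mildly explosive bubbles, with $\mu=0$ and successive speeds $0,-b_T,b_T',0$, where $b_T,b'_T\downarrow0$.

**Assumption 3.** For a chosen level $\alpha\in(0,1/2]$ and a constant $C_0\ge1$,

$$\kappa_j^2\Delta_j\ge C_0\log\frac{T}{\alpha\Delta_j},\qquad j=1,\dots,m.$$

The letters $c,C$ denote positive constants depending only on $\varphi$ and $B$. In asymptotic statements $T\to\infty$, and everything except $\varphi$ and $B$ may vary with $T$, including the index $j$. We write $[s,t]$ for the interval between $s$ and $t$, in either order.

## 3. The MLE on one regime: prior results and an extension

Let $z_t=(\varphi(t),-X_t)$. For an interval $I$ define

$$Q_I=\int_Iz_tz_t^\top dt,\qquad r_I=\int_Iz_t\,dW_t,\qquad |u|_I^2=u^\top Q_Iu .$$

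The log likelihood on $I$ is $\ell_I(\vartheta)=\vartheta^\top\int_Iz_t\,dX_t-\frac12|\vartheta|_I^2$. If $|I|\ge2$, then $Q_I$ is almost surely invertible, and $\ell_I$ has a unique maximiser $\hat\theta_I$. If $I$ lies in one regime with parameter $\theta$, the likelihood ratio statistic is

$$\xi_I=2\{\ell_I(\hat\theta_I)-\ell_I(\theta)\}=|\hat\theta_I-\theta|_I^2=r_I^\top Q_I^{-1}r_I .$$

For a fixed positive speed, the results of Dehling, Franke and Kott (2010) imply that $\xi_I$ is asymptotically $\chi^2_d$. Bercu and Richou (2016) give concentration inequalities for the estimated speed, of either sign, when there is no periodic term. We need a bound that involves no parameter.

**Proposition 3.1.** *Under Assumption 1, let $I$ be a non-random interval of length at least $2$ inside one regime. For every $\theta\in\mathbb R^d$, every initial value and every $x\ge1$,*

$$P\{\xi_I>13d(x+3)\}\le e^{-x}.$$

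*Proof.* See Appendix A.

For two intervals $L,R$, we measure pairs of parameters by the norm

$$\|(u,u')\|_{L,R}^2=|u|_L^2+|u'|_R^2 . \tag{3.1}$$

## 4. Estimation of a change point and its asymptotic properties

### 4.1. A local maximum likelihood method

A *window* consists of five consecutive intervals of the same even integer length $H$. Let $L$ be the first, $R$ the last, and $J$ the union of the other three. The window is *admissible* for $\tau_j$ if $\Delta_j/9\le H\le2\Delta_j/7$ and $\tau_j$ is within $H/2$ of the central interval. It then lies in $[\tau_{j-1},\tau_{j+1}]$, and $\tau_j\in J$ is at least $H/2$ from both ends of $J$.

Project $(\hat\theta_L,\hat\theta_R)$, in the norm (3.1), onto the pairs with equal speeds. If the squared distance moved is at most $\sqrt{\log(1/\alpha)}$, let the *pilots* $(\tilde\theta_L,\tilde\theta_R)$ be this projection. Otherwise let them be $(\hat\theta_L,\hat\theta_R)$. The projection is needed because, when $X$ is very large, a small difference between two estimated speeds can hide a change of level.

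With $J=[s,s']$, define

$$\hat\tau_j=\arg\max_{t\in J}\big\{\ell_{[s,t]}(\tilde\theta_L)+\ell_{[t,s']}(\tilde\theta_R)\big\}. \tag{4.1}$$

Ties are resolved by taking the smallest maximiser.

For $t\in[\tau_{j-1},\tau_{j+1}]$, let $\Lambda_j(t)$ be the log likelihood ratio for moving $\tau_j$ to $t$, with all other parameters at their true values. Its maximiser $\tau_j^\circ$ is the *oracle MLE*. We measure errors by the observed and expected information,

$$A_j(t)=|\delta_j|^2_{[\tau_j,t]},\qquad \bar A_j(t)=EA_j(t).$$

### 4.2. Comparison with the oracle

Write $u_L=\tilde\theta_L-\theta^{(j)}$ and $u_R=\tilde\theta_R-\theta^{(j+1)}$, and put

$$\eta_x^2=\sup_{t\in J}\frac{|u_L|^2_{[\tau_j,t]}+|u_R|^2_{[\tau_j,t]}}{x+A_j(t)} .$$

The first result needs neither the types nor the spacing condition.

**Proposition 4.1.** *Suppose Assumption 1 holds and $|a^{(j)}|,|a^{(j+1)}|\le B$. Let $J$ be any non-random interval with $\tau_j\in J\subset[\tau_{j-1},\tau_{j+1}]$, and let $x\ge1$. With probability at least $1-Ce^{-x}$, simultaneously for all pilots with $\eta_x\le c$,*

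$$A_j(\hat\tau_j)\le Cx,\qquad \bar A_j(\hat\tau_j)\le e^{Cx},\qquad \max_J\Lambda_j-\Lambda_j(\hat\tau_j)\le Cx\eta_x .$$

*In particular, taking the true parameters as pilots, the first two bounds apply to $\tau_j^\circ$.*

*Proof.* See Appendix B.

Let $\zeta$ be the maximiser over $\mathbb R$ of $\beta(y)-|y|/2$, where $\beta$ is a two-sided standard Brownian motion.

**Proposition 4.2.** *Suppose Assumptions 1–3 hold, $\alpha\to0$, and the window is non-random and admissible.*

*(i) The estimator is equivalent to the oracle: $|\delta_j|^2_{[\hat\tau_j,\tau_j^\circ]}\to0$ in probability.*

*(ii) The quantities $A_j(\hat\tau_j)$, $\bar A_j(\hat\tau_j)$ and $(\kappa_j^2+\delta_{j,a}^2X_{\tau_j}^2)\,|\hat\tau_j-\tau_j|$ are $O_p(1)$.*

*(iii) Suppose the change is of type II, or of type III with $\delta_{j,a}\to0$, or of type I with $\kappa_j|X_{\tau_j}|\to\infty$ in probability. The last condition is automatic if $a^{(j)}\le0$. Then*

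$$\operatorname{sign}(\hat\tau_j-\tau_j)\,A_j(\hat\tau_j)\xrightarrow{D}\zeta ,$$

*and for $q>0$ the interval $\{t\in J:|\tilde\theta_R-\tilde\theta_L|^2_{[t,\hat\tau_j]}\le q\}$ covers $\tau_j$ with probability tending to $P(|\zeta|\le q)$.*

*Proof.* See Appendix C.

The law of $\zeta$ is classical for small shifts in stationary models, and $q\approx11.0$ gives 95% coverage (Bai, 1997). Here it also arises for fixed shifts. Part (ii) and Lemma A.1 below give explicit rates for a fixed change of speed that ends a regime of length $n$. The error is $O_p(n^{-1})$ if that regime has speed zero, and $O_p(e^{-2|a|n})$ if it has speed $a<0$.

**Proposition 4.3.** *Under Assumptions 1–3, for a change of type III and a non-random admissible window,*

$$P\{\kappa_j^2|\hat\tau_j-\tau_j|>Cx\}\le Ce^{-x}\qquad\text{for all }x\ge1 .$$

*Proof.* See Appendix C.

## 5. Estimating the number of change points

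For $h=2,4,8,\dots$ with $h\le T/3$, a *block* is an interval $[ih,(i+1)h]\subset[0,T]$ with $i$ an integer. A *triple* is the union of three consecutive blocks of the same length. Denote its outer blocks by $L$ and $R$. Flag the triple if

$$\min_\vartheta\big\{|\hat\theta_L-\vartheta|_L^2+|\hat\theta_R-\vartheta|_R^2\big\}>2\lambda_h,\qquad \lambda_h=13d\Big(3+\log\frac{T^2}{\alpha h^2}\Big). \tag{5.1}$$

Go through the flagged triples in order of increasing length. Retain each one whose interior is disjoint from those already retained. Let $\hat m$ be the number retained, and let $\tilde\tau_1<\dots<\tilde\tau_{\hat m}$ be their centres.

**Proposition 5.1.** *Under Assumption 1 alone, $P(\hat m\le m)\ge1-\alpha$. If Assumptions 1–3 hold with $C_0$ large enough, depending only on $\varphi$ and $B$, then the event*

$$\Omega=\{\hat m=m\ \text{ and }\ |\tilde\tau_j-\tau_j|\le3\Delta_j/64\ \text{ for all } j\}$$

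*has probability at least $1-2\alpha$.*

*Proof.* See Appendix D.

## 6. The computing algorithm and its optimality

### 6.1. Algorithm and main result

**Algorithm 1.**

*Step 1.* Compute $\hat m$ and the $\tilde\tau_j$ as in Section 5. Set $\tilde\tau_0=0$ and $\tilde\tau_{\hat m+1}=T$.

*Step 2.* Put $\tilde\Delta_j=\min(\tilde\tau_j-\tilde\tau_{j-1},\tilde\tau_{j+1}-\tilde\tau_j)$. If $\tilde\Delta_j<8$, return $\hat\tau_j=\tilde\tau_j$. Otherwise let $H$ be the largest power of two not exceeding $\tilde\Delta_j/4$. Take the window with central interval $[iH,(i+1)H]$, where $i=\lfloor\tilde\tau_j/H\rfloor$.

*Step 3.* Compute $\hat\tau_j$ from (4.1).

The only tuning parameter is $\alpha$. Neither $B$ nor the types are used. Step 1 needs $O(T)$ operations on $d\times d$ matrices, since the statistics of a block are the sums of those of its halves.

**Proposition 6.1 (main result).** *There is $C_0$, depending only on $\varphi$ and $B$, such that Algorithm 1 has the following properties under Assumptions 1–3.*

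*(i) $P(\hat m=m)\ge P(\Omega)\ge1-2\alpha$.*

*(ii) If $\alpha\to0$, all conclusions of Proposition 4.2 hold for $\hat\tau_j$, along any sequence of indices $j$.*

*(iii) For each change of type III and each $x\ge1$, $P(\Omega\cap\{\kappa_j^2|\hat\tau_j-\tau_j|>Cx\})\le Ce^{-x}$.*

*Proof.* See Appendix D.

**Corollary 6.1.** *Suppose Assumption 1 holds.*

*(a) Let the $\theta^{(j)}$ belong to a fixed finite set $\Theta\subset\mathbb R^{p+1}$, let $m$ be arbitrary, and take $\alpha=1/T$. There is a constant $C_{\Theta,\varphi}$ such that parts (i) and (ii) of Proposition 6.1 hold whenever $\min_j\Delta_j\ge C_{\Theta,\varphi}\log T$.*

*(b) In Proposition 6.1, let $m\geq 1$, let all changes be of type III, and let $\alpha\to0$. Then*

$$\max_j\kappa_j^2|\hat\tau_j-\tau_j|=O_p(\log(m+1)),\qquad \sqrt{\tau_j-\tau_{j-1}}\,\big(\hat\theta_{[\hat\tau_{j-1},\hat\tau_j]}-\hat\theta_{[\tau_{j-1},\tau_j]}\big)\xrightarrow{p}0,$$

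*where $\hat\tau_0=0$ and $\hat\tau_{m+1}=T$.*

*Proof.* See Appendix D.

In the setting of Chen, Mamon and Davison, $\Delta_j\asymp T$ and $\kappa_j\asymp v_T$. The choice $\alpha=1/T$ covers their whole range of shifts. More generally, Assumption 3 holds whenever $Tv_T^2\to\infty$ and $\log(1/\alpha)=o(Tv_T^2)$. Part (b) carries the asymptotic normality of the drift estimators over to this larger range.

### 6.2. Lower bounds

**Proposition 6.2.** *Suppose Assumption 1 holds.*

*(a) Let $P$ be any law of the form (1.1), and let $P_t$ be obtained by moving $\tau_j$ to $t\in(\tau_{j-1},\tau_{j+1})$. With $\varrho=|t-\tau_j|/2$, every estimator $\check\tau$ satisfies*

$$P(|\check\tau-\tau_j|\ge\varrho)+P_t(|\check\tau-t|\ge\varrho)\ge\tfrac12e^{-\bar A_j(t)/2}.$$

*(b) Fix $a\in\mathbb R$, $\kappa>0$, $\alpha\le1/4$ and an integer $1\le\Delta\le T/3$. Suppose an estimator of $m$ errs with probability at most $\alpha$ when $\theta\equiv(0,a)$. Suppose it errs with probability at most $1/2$ whenever the speed is $a$ throughout and there are two changes, with $|\delta_j|=\kappa$ and $\Delta_j=\Delta$. Then*

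$$\kappa^2\Delta\ge\log\frac{\lfloor T/\Delta\rfloor-2}{16\alpha}.$$

*(c) Let $p=1$, $\varphi\equiv1$ and $X_0=0$. Consider the models with $m=1$, $\Delta_1\ge T/3$, $|\theta^{(1)}|,|\theta^{(2)}|\le2$ and $|\delta_1|\ge T^{-1/4}$. For every estimator $\check\tau\in[0,T]$, the supremum over these models of $P\{\bar A_1(\check\tau)\ge c\sqrt{\log T}\}$ tends to one.*

*Proof.* See Appendix E.

By (a), the order $\bar A_j(\hat\tau_j)=O_p(1)$ is locally minimax at every parameter value. By (b), Assumption 3 is necessary up to constants. By (c) and Proposition 4.1, no estimator matches the oracle uniformly over all bounded parameters. The types in Assumption 2 therefore cannot simply be dropped.

## 7. Conclusion

Mean reversion is not needed to count or locate changes in a generalised OU process. Within the three types, once the spacing exceeds a constant multiple of the counting threshold, each change is located asymptotically as if all other parameters were known. Our results concern a continuous record, and the constant in (5.1) is conservative. The sharp value of $C_0$ and the effect of discrete sampling are not treated here.

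## Appendix A. Proof of Proposition 3.1

For a function $f$, write $\|f\|_I$ for its $L^2(I)$ norm. Call a Gaussian process $Z$ *tame* if $\sup_tEZ_t^2\le C$ and $\sup_t\int|\operatorname{Cov}(Z_s,Z_t)|\,ds\le C$. We begin with two standard Gaussian facts.

**Lemma A.1.** *(a) Let $Z$ be a Gaussian element of a separable Hilbert space, with any mean, and let $s=E\|Z\|^2>0$. For $\lambda,\epsilon>0$,*

$$Ee^{-\lambda\|Z\|^2}\le(1+2\lambda s)^{-1/2},\qquad P(\|Z\|^2\le\epsilon s)\le\sqrt{e\epsilon}.$$

*In particular, $\|Z\|^2/s$ and $s/\|Z\|^2$ are $O_p(1)$ along any sequence.*

*(b) If $Z$ is tame and $x\ge1$, then $\|Z\|_I^2\le C(x+|I|)$ with probability at least $1-e^{-x}$. With probability at least $1-2e^{-x}$, such a bound holds simultaneously for all intervals with a given endpoint.*

*Proof.* (a) Diagonalise the covariance. A coordinate with mean $b$ and variance $w$ contributes the factor

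$$(1+2\lambda w)^{-1/2}\exp\{-\lambda b^2/(1+2\lambda w)\}\le\{1+2\lambda(w+b^2)\}^{-1/2}.$$

Multiplying gives the first bound. Markov's inequality with $\lambda=1/(2\epsilon s)$ gives the second.

(b) By Schur's test the covariance operator has norm at most $C$. Gaussian concentration of the norm gives the first claim. For the second, apply the first to the intervals of length $n=1,2,\dots$ on each side of the endpoint, with $x+n$ in place of $x$. ∎

Let $I=[t_0,t_1]$. Let $\Pi$ be the orthogonal projection of $L^2(I)$ onto the span of the components of $\varphi$, and put $S_I=\|(1-\Pi)X\|_I^2$. Differencing at an integer lag $k\le|I|$ removes periodic functions, so

$$\int_{t_0}^{t_1-k}(f_{t+k}-f_t)^2dt\le4\|(1-\Pi)f\|_I^2 . \tag{A.1}$$

For $I$ inside a regime of speed $a$, put

$$Y_t=\int_{t_0}^te^{-a(t-s)}dW_s,\qquad v(t)=\int_0^te^{-2as}ds .$$

The next lemma says that the periodic regressors cannot absorb the random part of $X$.

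**Lemma A.2.** *We have $E\|Y\|_I^2\le\Gamma\,E\|(1-\Pi)Y\|_I^2$. One may take $\Gamma=160$ if $|I|\ge2$, for any $a$. One may take $\Gamma=e^{4B}(2B+\pi d)^2$ if $|I|<2$ and $|a|\le B$.*

*Proof.* Shift time so that $I=[0,n]$.

Suppose $n\ge2$. Put $k=\lfloor n/2\rfloor$ and $b=e^{-ak}$, so that $n\le4k$. Then

$$v(t+k)=b^2v(t)+v(k),\qquad E(Y_{t+k}-Y_t)^2=(b-1)^2v(t)+v(k).$$

If $b\ge3/2$, then $b^2\le9(b-1)^2$. If $b<3/2$ and $t+k\le n$, then

$$v(t+k)\le v(4k)=(1+b^2+b^4+b^6)v(k)\le20v(k).$$

In both cases $v(t+k)\le20E(Y_{t+k}-Y_t)^2$. Since $v$ increases, $E\|Y\|_I^2=\int_0^nv\le2\int_k^nv$. Now apply (A.1).

Suppose $n<2$. The span of $\sin(i\pi t/n)$, $1\le i\le d$, has dimension $p+1$. It therefore contains $y\ne0$ such that $f=ay-y'$ is orthogonal to the components of $\varphi$. Integration by parts gives $\int_IfY\,dt=\int_Iy\,dW$. Also $\|f\|_I\le(B+\pi d/n)\|y\|_I$. Hence

$$E\|(1-\Pi)Y\|_I^2\ge\|y\|_I^2/\|f\|_I^2\ge n^2(2B+\pi d)^{-2},$$

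whereas $E\|Y\|_I^2\le n^2e^{4B}$. ∎

We use the method of mixtures (de la Peña, Klass and Lai, 2004; Abbasi-Yadkori, Pál and Szepesvári, 2011). Let $M$ be a continuous vector local martingale started at zero, with bracket $V$, and let $\nu>0$. With probability at least $1-\epsilon$, for all $t$,

$$M_t^\top(\nu\,\mathrm{Id}+V_t)^{-1}M_t\le2\log(1/\epsilon)+\log\det(\mathrm{Id}+V_t/\nu). \tag{A.2}$$

To see this, integrate the supermartingales $\exp(u^\top M_t-u^\top V_tu/2)$ against $N(0,\nu^{-1}\mathrm{Id})$ and apply the maximal inequality.

**Lemma A.3.** *Let $I$ be non-random and inside one regime, with $\Gamma$ as in Lemma A.2. Let $x\ge1$ and $D=d(11x+19+2\log\Gamma)$. With probability at least $1-e^{-x}$, for all $u\in\mathbb R^d$ and all intervals $I'\subset I$,*

$$(u^\top r_{I'})^2\le4D\big(|u|_{I'}^2+e^{-x}|u|_I^2\big),\qquad (u^\top r_I)^2\le1.1\,D\,|u|_I^2 .$$

*Proof.* Condition on the past at $t_0$. Then $X=f+Y$ with $f$ non-random. Put $Z=X-\Pi f$. By Lemma A.2,

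$$E\|Z\|_I^2=\|(1-\Pi)f\|_I^2+E\|Y\|_I^2\le\Gamma\,ES_I .$$

The claim depends on $z$ only through the family of processes $u^\top z$ on $I$. We may therefore replace $z$ by $(\psi_1,\dots,\psi_q,Z/(E\|Z\|_I^2)^{1/2})$, where the $\psi_i$ form an orthonormal basis of the range of $\Pi$ and $q\le p$.

Put $U=\|Z\|_I^2/E\|Z\|_I^2$ and $S'=S_I/E\|Z\|_I^2\le U$. If $q\ge1$, then $Q_I$ has $q-1$ eigenvalues equal to one, and two more with sum $1+U$ and product $S'$. If $q=0$, then $Q_I=S'$. In both cases $\lambda_{\min}(Q_I)\ge S'/(1+U)$.

Let $\epsilon=e^{-x}/4$ and $\nu=\epsilon^4/(2\Gamma)$. By Markov's inequality and Lemma A.1, $U\le1/\epsilon$ and $S'\ge\epsilon^2/\Gamma$ outside an event of probability $(1+\sqrt e)\epsilon$. These bounds imply

$$\nu|u|^2\le\epsilon|u|_I^2,\qquad \operatorname{tr}Q_I\le(q+1)/\epsilon . \tag{A.3}$$

For integers $0\le i\le d/(\epsilon\nu)$, define the stopping times

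$$\rho_i=\inf\{t\geq t_0:\operatorname{tr}Q_{[t_0,t]}\ge i\nu\}\wedge t_1 .$$

There are at most $dK$ of them, where $K=3\Gamma\epsilon^{-5}\ge1+1/(\epsilon\nu)$. Apply (A.2) from each $\rho_i$, with error probability $\epsilon/(dK)$. Under (A.3), the right side of (A.2) is at most

$$2\log(dK/\epsilon)+d\log K\le d\{1+2\log K+\log(1/\epsilon)\}\le D,$$

where we used $d\ge2$. Thus, outside an event of total probability $4\epsilon$, (A.3) holds and

$$(u^\top r_{[\rho_i,t]})^2\le D\big(\nu|u|^2+|u|^2_{[\rho_i,t]}\big)\qquad\text{for all } u,\ i \text{ and } t\in[\rho_i,t_1].$$

Taking $i=0$ and $t=t_1$ gives the second claim. For $I'=[s,s']$ with $s\le s'$, take $i=\lfloor\operatorname{tr}Q_{[t_0,s]}/\nu\rfloor$. Then $\rho_i\le s$ and $|u|^2_{[\rho_i,s]}\le\nu|u|^2$. Since $r_{I'}=r_{[\rho_i,s']}-r_{[\rho_i,s]}$, we get $(u^\top r_{I'})^2\le4D(|u|_{I'}^2+2\nu|u|^2)$. Now use (A.3). ∎

Proposition 3.1 follows, because $\xi_I=\sup_{u\neq0}(u^\top r_I)^2/|u|_I^2$ and $1.1D\le13d(x+3)$ when $\Gamma=160$.

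## Appendix B. Proof of Proposition 4.1

From now on we drop the index $j$ where possible. Write $I_t=[\tau,t]$ and $g_t=\delta^\top z_t$, so that $A(t)=\|g\|^2_{I_t}$. To the left of $\tau$ the process $r_{I_t}$ is not a martingale. We handle both sides by a non-random grid based on $\bar A$.

Fix one side of $\tau$. For $k\ge0$, let $t_k$ be the farthest point of $J$ on that side with $\bar A(t_k)\le e^k$. Unless $t_k$ is the end of $J$, we have $\bar A(t_k)=e^k$. With probability at least $1-Ce^{-x}$, the following hold for all $k$:

- $A(t_k)\le e^{x+2k}$, by Markov's inequality;
- $A(t_k)\ge e^{k/2-2x}$ unless $t_k$ is the end of $J$, by Lemma A.1;
- the conclusion of Lemma A.3 on $I_{t_k}$, with $x+2k$ in place of $x$.

Given $t$ on this side, let $k$ be the least index with $t\in I_{t_k}$. If $k\ge1$, then $A(t)\ge A(t_{k-1})\ge e^{(k-1)/2-2x}$. So in every case $k\le1+4x+2\log(1+A(t))$, and

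$$\bar A(t)\le e^{1+4x}(1+A(t))^2. \tag{B.1}$$

For $u\in\mathbb R^d$, let $\eta(u)^2=\sup_{s\in J}|u|^2_{I_s}/(x+A(s))$. Then $e^{-x-2k}|u|^2_{I_{t_k}}\le2\eta(u)^2$. Lemma A.3 and the bound on $k$ give

$$(u^\top r_{I_t})^2\le C\eta(u)^2\{x+A(t)\}\{x+\log(1+A(t))\}. \tag{B.2}$$

We work on the event where (B.1) and (B.2) hold on both sides, for all $t$ and $u$.

Put $\phi_t(w)=w^\top r_{I_t}-\frac12|w|^2_{I_t}$. Let $\tilde\Lambda(t)$ be the criterion in (4.1) minus its value at $\tau$. Then

$$\begin{aligned}\Lambda(t)&=\phi_t(-\delta),&\tilde\Lambda(t)&=\phi_t(u_L-\delta)-\phi_t(u_R)&&(t>\tau),\\ \Lambda(t)&=\phi_t(\delta),&\tilde\Lambda(t)&=\phi_t(u_R+\delta)-\phi_t(u_L)&&(t<\tau).\end{aligned}$$

Since $\eta(\delta)\le1$, (B.2) gives $\Lambda(t)\le Cx-A(t)/4$. If $\eta_x\le1$, then (B.2) and the Cauchy–Schwarz inequality give

$$|\tilde\Lambda(t)-\Lambda(t)|\le C\eta_x\{x+A(t)\}. \tag{B.3}$$

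For $\eta_x\le c$ it follows that $0\le\tilde\Lambda(\hat\tau)\le Cx-A(\hat\tau)/8$. This bounds $A(\hat\tau)$, and (B.1) bounds $\bar A(\hat\tau)$. A maximiser $t^*$ of $\Lambda$ on $J$ likewise has $A(t^*)\le Cx$. Applying (B.3) at $t^*$ and at $\hat\tau$ gives the last claim. ∎

## Appendix C. Proofs of Propositions 4.2 and 4.3

If $I$ has integer length $n$, put $\bar x_I=n^{-1}\int_I\varphi X\,dt$. Orthonormality gives

$$|u|_I^2=n|u_\mu-u_a\bar x_I|^2+u_a^2S_I,\qquad n|\bar x_I|^2\le\|X\|_I^2. \tag{C.1}$$

We use two facts about $X$ on $[\tau_{j-1},\tau_{j+1}]$. In type III, $X$ is tame. In type II with $a\neq0$,

$$X_t=Z_t+\chi_t,\qquad Z_t=\int_{t_*}^te^{-a(t-s)}\{\mu(s)^\top\varphi(s)\,ds+dW_s\}, \tag{C.2}$$

where $\mu(s)$ is the level at time $s$ and $\chi_t$ is a random multiple of $e^{-at}$. We take $t_*=\tau_{j-1}$ if $a>0$ and $t_*=\tau_{j+1}$ if $a<0$. The kernel then decays exponentially, so $Z$ is tame.

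**Lemma C.1.** *Under Assumptions 1 and 2, let $I$ be non-random, of integer length $n$, and inside one of the two regimes adjacent to $\tau$. With probability at least $1-Ce^{-c\kappa^2n}$:*

- *in type I, $S_I\ge cn/\kappa^2$;*
- *in type II, $S_I\ge cn$, and if $a\ne0$ also $\|X\|_I^2+\|\chi\|_I^2\le CS_I$;*
- *in type III, $\lambda_{\min}(Q_I)\ge cn$.*

*Moreover, for $x\ge1$, with probability at least $1-Ce^{-x}$,*

$$\kappa^2|t-\tau|\le C\{x+A(t)\}\qquad\text{for all }t\in[\tau_{j-1},\tau_{j+1}]. \tag{C.3}$$

*Proof.* Take $k=\lceil\kappa^{-2}\rceil$ in type I and $k=1$ otherwise. Then $|a|k\le C$, so $v(k)\ge ck$. Also $\kappa^2k\le C$, so the first claim is vacuous for $n<2k$ if $C$ is large.

For $n\ge2k$, cut from $I$ a total of $l=\lfloor n/(2k)\rfloor$ consecutive pieces of length $2k$. Then $S_I$ is at least the sum of the corresponding quantities for the pieces. By (A.1), each of these has conditional mean at least $s=kv(k)/4$, given the past at the start of its piece. Lemma A.1 yields $Ee^{-S_I/s}\le3^{-l/2}$, and hence $P(S_I\le ls/4)\le e^{-l/4}$. Thus $S_I\ge cnk$ with the stated probability.

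In type II with $a\ne0$, we have $|\chi_t|+|\chi_{t+1}|\le C|\chi_{t+1}-\chi_t|$. So (A.1) gives $\|\chi\|_I^2\le C(S_I+\|Z\|_I^2)$. Also $\|Z\|_I^2\le Cn$ with probability at least $1-e^{-n}$. In type III, $|\bar x_I|\le C$ with the same probability, and (C.1) gives the eigenvalue bound.

In each type these bounds and (C.1) imply $|\delta|_I^2\ge c\kappa^2n$. Apply this to the intervals with endpoint $\tau$ and lengths $i\lceil C'x/\kappa^2\rceil$, $i=1,2,\dots$, where $C'$ is large. A union bound gives (C.3). ∎

Put $N=\kappa^2H$ and $\Xi=|u_L|_L^2+|u_R|_R^2$. Assumption 3 gives $\log(1/\alpha)\le9N$. The definition of the pilots therefore gives

$$\Xi\le2(\xi_L+\xi_R)+6\sqrt N. \tag{C.4}$$

**Lemma C.2.** *Under the conditions of Proposition 4.2, $\eta_1\to0$ in probability.*

*Proof.* We have $N\to\infty$. By passing to subsequences, we may fix the type. All $O_p$ and $o_p$ terms below are uniform in $t\in J$.

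**Type III.** By tameness and (C.3), with probability at least $1-Ce^{-x}$,

$$\operatorname{tr}Q_{I_t}\le C\kappa^{-2}\{x+A(t)\}\qquad\text{for all }t\in[\tau_{j-1},\tau_{j+1}]. \tag{C.5}$$

Lemma C.1 gives $|u_L|^2+|u_R|^2\le C\Xi/H$. With (C.4) and Proposition 3.1, we obtain

$$P\{\eta_x^2>C(x+\sqrt N)/N\}\le Ce^{-x}+Ce^{-cN}. \tag{C.6}$$

This proves the claim, since $\eta_1^2\le x\eta_x^2$.

For the other types we treat $u=u_L$; the argument for $u_R$ is the same. Put $s=\kappa^2|t-\tau|$. Then $s\le3N$, and $s\le O_p(1)(1+A(t))$ by (C.3). From (C.1) and the boundedness of $\varphi$,

$$|u|^2_{I_t}\le C\,\Xi\,s/N+2u_a^2\|X-\bar x_L^\top\varphi\|^2_{I_t}. \tag{C.7}$$

**Type II.** The true pair has equal speeds, so the squared projection distance is at most $\xi_L+\xi_R=O_p(1)$. The projection is therefore used with probability tending to one. In that case $\Xi\le\xi_L+\xi_R$ and $u_a^2\le\Xi/S$, where $S=S_L+S_R$. By (C.7), it suffices to show

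$$\|X-\bar x_L^\top\varphi\|^2_{I_t}\le O_p(1)(1+|t-\tau|)\,S/H, \tag{C.8}$$

for then $\eta_1^2=O_p(1/N)$.

Suppose $a\ne0$, and use (C.2) and Lemma C.1. The function $\chi^2$ is monotone, so on $J$ it is at most $(\|\chi\|_L^2+\|\chi\|_R^2)/H=O_p(S/H)$. Also $|\bar x_L|^2=O_p(S/H)$, $\|Z\|^2_{I_t}\le O_p(1)(1+|t-\tau|)$ and $H/S=O_p(1)$. This gives (C.8).

Suppose $a=0$. Put $\bar\varphi=\int_0^1\varphi$ and

$$\gamma=\max(|\mu^{(j)\top}\bar\varphi|,|\mu^{(j+1)\top}\bar\varphi|).$$

The oscillation $\omega$ of $X$ over the window satisfies $\omega^2=O_p(H+\gamma^2H^2)$. By (A.1) with $k=H/2$, we have $ES\ge cH(H+\gamma^2H^2)$. Lemma A.1 then gives $\omega^2=O_p(S/H)$.

Split the window into unit intervals. On one of those in $L$, the function $X-\bar x_L^\top\varphi$ has norm at most $\sqrt{S/H}$. An integer shift within the window changes this function by at most $\omega$. Its norm on every unit interval is thus at most $\sqrt{S/H}+\omega$, which gives (C.8).

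**Type I.** By (C.1) and Lemma C.1, with probability tending to one, the true pair has squared distance at least $\delta_a^2\min(S_L,S_R)/2\ge cN$ from the pairs with equal speeds. The threshold is at most $3\sqrt N$ and $\xi_L+\xi_R=O_p(1)$. So the projection is rejected with probability tending to one. Hence $\Xi=O_p(1)$, and $u_a^2\le\Xi/S_L$.

Since $|\delta_\mu|\le C\kappa$, we have $\kappa^4X_t^2\le2g_t^2+C\kappa^2$. Therefore

$$\kappa^4\|X\|^2_{I_t}\le O_p(1)(1+A(t)), \tag{C.9}$$

and so $u_a^2\|X\|^2_{I_t}\le O_p(1/N)(1+A(t))$.

Variation of constants and Doob's inequality give

$$X_{t'}=e^{-a(t'-t)}X_t+O_p(1/\kappa), \tag{C.10}$$

uniformly over $t,t'$ on the same side of $\tau$ and within $\kappa^{-2}$ of it. Here $a$ is the speed on that side, and $|a|\kappa^{-2}\le B$. Combining (C.9) and (C.10),

$$\kappa^2X_\tau^2\min(s,1)\le O_p(1)(1+A(t)). \tag{C.11}$$

We show below that

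$$\|X\|_L^2/H=o_p(1)\,\kappa^2S_L\,(1+X_\tau^2/H). \tag{C.12}$$

Granting this, the remaining term in (C.7) satisfies

$$u_a^2|\bar x_L|^2|t-\tau|\le o_p(1)\,(s+\kappa^2X_\tau^2s/N)\le o_p(1)(1+A(t)),$$

by (C.11) and $s/N\le3\min(s,1)$. This proves the lemma.

To prove (C.12), let $L'$ be the smallest interval containing $L$ and $\tau$, and let $a$ be the speed there. Let $E'$ denote expectation given the past at the left end of $L'$. Put $U=E'\|X\|_L^2/H$ and $\bar S=E'S_L$. By Lemma A.1, it suffices to show

$$U\le o(1)\,\kappa^2\bar S\,(1+E'X_\tau^2/H)$$

with a non-random $o(1)$. Along subsequences, there are two cases.

*Case $|a|H\to\infty$.* Take $k=\lceil1/|a|\rceil=o(H)$, so that $1\le|a|k\le1+B$. Write $X_{t+k}=e^{-ak}X_t+w_t$. Then $E'w_t^2\le C(\kappa^2k^2+k)\le C\kappa^2k^2$, because $1/k\le B\kappa^2$. Also

$$|X_t|+|X_{t+k}|\le C(|X_{t+k}-X_t|+|w_t|).$$

Now (A.1) gives both $U\le C(\bar S/H+\kappa^2k^2)$ and $\bar S\ge cHk$. Hence $U\le C\kappa^2\bar S(1/N+k/H)$.

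*Case $|a|H$ bounded.* Constants may now depend on this bound. Let $f_t=E'X_t$. By periodicity, $f_{t+1}-f_t$ is a multiple of $e^{-at}$ when $t,t+1\in L'$. These increments thus have one sign, and their sizes lie between $cb$ and $Cb$ for some $b\ge0$. By (A.1) with $k=H/2$,

$$\bar S\ge c(H^3b^2+H^2).$$

Shifting $t\in L$ by an integer into the unit interval of $L'$ next to $\tau$ shows that $|f_t|\le C(Hb+|f_\tau|+1)$. The conditional variance of $X_t$ is at most $CH$. Therefore

$$U\le C(\bar S/H+E'X_\tau^2)\le CN^{-1}\kappa^2\bar S\,(1+E'X_\tau^2/H).\qquad∎$$

**Proof of Proposition 4.3.** The bound (C.6) did not use $\alpha\to0$. Let $c'$ be a small constant. If $1\le x\le c'N$, then (C.6) allows us to apply Proposition 4.1 outside an event of probability $Ce^{-x}$, and (C.3) gives the claim. If $x>c'N$, the claim follows from $\kappa^2|\hat\tau-\tau|\le3N$. ∎

**Proof of Proposition 4.2.** *Part (ii).* Since $\eta_x\le\eta_1\to0$ in probability, Proposition 4.1 shows that $A$ and $\bar A$ are $O_p(1)$ at $\hat\tau$ and at $\tau^\circ$. By (C.3), $\kappa^2|\hat\tau-\tau|=O_p(1)$. The term $\delta_a^2X_\tau^2|\hat\tau-\tau|$ is $O_p(1)$ by (C.11) in type I. It vanishes in type II. In type III, use $\delta_a^2X_\tau^2=O_p(\kappa^2)$.

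*Part (i).* By (C.3), $A$ tends to infinity in probability at both ends of $J$. Hence $\tau^\circ\in J$ with probability tending to one. Proposition 4.1 then gives $\Lambda(\tau^\circ)-\Lambda(\hat\tau)\to0$ in probability.

Let $\rho\in[\tau_{j-1},\tau]$ be stopping times such that $V=A(\rho)$ is tight. Put $y(t)=\int_\rho^tg_s^2ds$ for $t\ge\rho$. By the Dambis–Dubins–Schwarz theorem, on an extension of the probability space,

$$-\int_\rho^tg_s\,dW_s=\beta(y(t))$$

for a Brownian motion $\beta$, and $V=y(\tau)$ is a stopping time of the time-changed filtration (Karatzas and Shreve, 1991, Section 3.4). Thus $\beta(V+\cdot)-\beta(V)$ is a Brownian motion independent of $(V,\beta(\cdot\wedge V))$. For $t\ge\rho$,

$$\Lambda(t)=F(y(t)),\qquad F(y)=\beta(y)-\beta(V)-|y-V|/2 .$$

Let $\mathcal E=\{\hat\tau\ge\rho,\ \tau^\circ\ge\rho\}$, $y_1=y(\hat\tau\vee\rho)$ and $y_2=y(\tau^\circ\vee\rho)$. The tuple $(\beta,V,y_1,y_2,1_{\mathcal E})$ is tight, with the locally uniform topology for $\beta$. In any weak limit the independence just stated persists. Moreover, in the limit both $y_1$ and $y_2$ maximise $F$ over $[0,\infty)$ on $\mathcal E$, because $y(\tau_{j+1})\to\infty$ in probability.

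The limiting $F$ almost surely has a unique maximiser. Its maximum over $[V,\infty)$ is attained once, is exponentially distributed, and is independent of its maximum over $[0,V]$. So the two maxima differ. If the maximum over $[0,V]$ is the larger, it is positive and is not attained at $V$. Nor is it attained at $0$, since $\beta(y)+y/2$ takes positive values arbitrarily near $0$. It is therefore attained only at local maxima of $\beta(y)+y/2$, and these almost surely have distinct values.

It follows that $(y_1-y_2)1_{\mathcal E}\to0$ in probability. Choose $\rho$ non-random with $\bar A(\rho)=K$. Since $\bar A(\hat\tau)$ and $\bar A(\tau^\circ)$ are tight, $\limsup P(\mathcal E^c)\to0$ as $K\to\infty$. This proves (i).

*Part (iii).* Suppose that for each $K>0$ we can choose $\rho$ with $V\to K$ in probability. In the limit above, $y_1-K$ is then, on $\mathcal E$, the maximiser over $[-K,\infty)$ of a two-sided Brownian motion minus $|y|/2$. Since $A(\hat\tau)$ and $A(\tau^\circ)$ are tight, letting $K\to\infty$ gives the limit law. It remains to choose $\rho$.

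In types II and III, take $\rho$ non-random with $\bar A(\rho)=K$. In type II, $V=K$ exactly. In type III, the covariance operator $\Sigma$ of $g$ has norm at most $C\delta_a^2$, so $\operatorname{Var}V\le4\|\Sigma\|K\to0$.

In type I, take

$$\rho=\inf\{t\ge\tau-\kappa^{-2}:\ \kappa^4X_t^2(\tau-t)\le K\}.$$

By (C.10), $\kappa|X_t|\to\infty$ in probability, uniformly on $[\tau-\kappa^{-2},\tau]$. Hence $\kappa^4X_\rho^2(\tau-\rho)=K$ with probability tending to one, and $\kappa^2(\tau-\rho)\to0$ in probability. By (C.10) again, $g_t^2=\kappa^4X_\rho^2(1+o_p(1))$ uniformly on $[\rho,\tau]$. Thus $V\to K$. If $a^{(j)}\le0$, then $\kappa^2\operatorname{Var}X_\tau\ge\kappa^2\Delta\to\infty$, so the condition $\kappa|X_\tau|\to\infty$ holds.

Finally, $|\tilde\theta_R-\tilde\theta_L|_{I_{\hat\tau}}$ differs from $A(\hat\tau)^{1/2}$ by at most $2\eta_1(1+A(\hat\tau))^{1/2}=o_p(1)$. Since $\zeta$ has a continuous law, the coverage statement follows. ∎

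## Appendix D. Proofs of Propositions 5.1 and 6.1 and Corollary 6.1

**Lemma D.1.** *Under Assumptions 1 and 2, consider a triple with $h\le\Delta_j/32$ whose middle block contains $\tau_j$. With probability at least $1-Ce^{-c\kappa^2h}$,*

$$\mathcal D:=\min_u\{|u|_L^2+|u-\delta|_R^2\}\ge c\kappa^2h .$$

*Proof.* Work on the events of Lemma C.1 for $L$ and $R$. In type I, $\mathcal D\ge\delta_a^2\min(S_L,S_R)/2\ge c\kappa^2h$. In type III, use the eigenvalue bound.

In type II, put $S=S_L+S_R$. Applying (C.1) to the minimiser gives

$$u_a^2\le\mathcal D/S,\qquad |\delta_\mu+u_a(\bar x_R-\bar x_L)|\le2\sqrt{\mathcal D/h}.$$

It therefore suffices to find a unit vector $w$ with

$$w^\top\delta_\mu\ge\kappa/2,\qquad h\{w^\top(\bar x_R-\bar x_L)\}^2\le CS. \tag{D.1}$$

If $a\ne0$, take $w=\delta_\mu/\kappa$ and use (C.1) and Lemma C.1. For $a=0$ we distinguish two cases, with $\bar\varphi$ and $\gamma$ as in the proof of Lemma C.2.

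Suppose first that the component of $\delta_\mu$ orthogonal to $\bar\varphi$ has length at least $\kappa/2$. Let $w$ be its direction. Then $w^\top\varphi$ integrates to zero over each period, so

$$h(w^\top\bar x_L)^2\le\int_L(X_t-X_{\lfloor t\rfloor})^2dt .$$

The process $X_t-X_{\lfloor t\rfloor}$ is tame. The right side is thus at most $Ch\le CS$, outside an event of probability $e^{-h}$. The same holds for $R$, giving (D.1).

Otherwise $\bar\varphi\ne0$ and $\gamma\ge|\bar\varphi|\kappa/4$. Outside an event of probability $Ce^{-c\gamma^2h}$, the oscillation of $W$ over the triple is at most $\gamma h/4$. On the outer block whose trend has size $\gamma$, we then have $|X_{t+h/2}-X_t|\ge\gamma h/4$. So (A.1) gives $S\ge c\gamma^2h^3$. By periodicity and Bessel's inequality, $|\bar x_R-\bar x_L|$ is at most the oscillation of $X$ over the triple, which is at most $C(1+\gamma h)$. Since also $S\ge ch$, (D.1) holds with $w=\delta_\mu/\kappa$. ∎

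**Proof of Proposition 5.1.** By Proposition 3.1, $\xi_I\le\lambda_{|I|}$ for every block $I$ inside a regime, except on an event of probability at most

$$\sum_h\frac Th\cdot\frac{\alpha h^2}{T^2}\le\alpha .$$

Work outside this event. A triple with no change point in its interior is then not flagged. The retained triples have disjoint interiors, so $\hat m\le m$.

Now impose Assumptions 2 and 3. Since $\kappa_j\le2B$, a large $C_0$ forces $\Delta_j\ge64$. Let $h_j$ be the largest power of two not exceeding $\Delta_j/32$. Take a triple at this scale whose middle block contains $\tau_j$. We have $\lambda_{h_j}\le C\log\{T/(\alpha\Delta_j)\}$. For large $C_0$, Lemma D.1 therefore gives $\mathcal D>8\lambda_{h_j}$ outside an event of probability $\alpha\Delta_j/T$. These probabilities sum to at most $\alpha$.

The left side of (5.1) is the squared distance, in the norm (3.1), from $(\hat\theta_L,\hat\theta_R)$ to the diagonal. By the triangle inequality, this distance is at least $\sqrt{\mathcal D}-\sqrt{2\lambda_{h_j}}>\sqrt{2\lambda_{h_j}}$. So the triple is flagged, and it overlaps a retained triple of no greater length, possibly itself.

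That retained triple lies within $5h_j$ of $\tau_j$ and contains a change point. It therefore contains $\tau_j$ and no other. Hence $\hat m=m$ and $|\tilde\tau_j-\tau_j|\le3h_j/2\le3\Delta_j/64$. ∎

**Proof of Proposition 6.1.** Part (i) is Proposition 5.1. On $\Omega$ we have $29/32\le\tilde\Delta_j/\Delta_j\le35/32$. Consequently

$$\Delta_j/9<\tilde\Delta_j/8<H\le\tilde\Delta_j/4<2\Delta_j/7,\qquad |\tilde\tau_j-\tau_j|\le H/2 ,$$

so the selected window is admissible.

Admissibility leaves at most two powers of two for $H$, and at most three central blocks for each. The selected window thus belongs to a non-random list of at most six. A union bound transfers Proposition 4.3, Lemma C.2 and parts (i) and (ii) of Proposition 4.2 to it.

By Proposition 4.2(i), the signed information error for every window in the list differs from that of $\tau_j^\circ$ by $o_p(1)$. The limit law therefore transfers as well, and coverage follows as before. ∎

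**Proof of Corollary 6.1.** (a) All changes are of type I or II with a common $B$, and the $\kappa_j$ are bounded below. Assumption 3 follows.

(b) The first claim follows from Proposition 6.1(iii) and a union bound. For the second, let $I=[\tau_{j-1},\tau_j]$ and $n=|I|$. Let $I'$ be the interval between a change point at one end of $I$ and its estimate. Let $\delta$ and $\kappa$ belong to that change point, so that $\kappa^2n\to\infty$.

Apply (C.5), and apply (B.2) with $J$ the union of the two regimes adjacent to that change point. They give

$$\operatorname{tr}Q_{I'}=O_p(\kappa^{-2})=o_p(n),\qquad |Q_{I'}\delta|+|r_{I'}|=O_p(\kappa^{-1})=o_p(\sqrt n).$$

Hence

$$\hat\theta_{[\hat\tau_{j-1},\hat\tau_j]}-\theta^{(j)}=\{Q_I+o_p(n)\}^{-1}\{r_I+o_p(\sqrt n)\}.$$

By Lemma C.1, $\lambda_{\min}(Q_I)\ge cn$ with probability tending to one. By Itô's isometry, $r_I=O_p(\sqrt n)$. The claim follows. ∎

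## Appendix E. Proof of Proposition 6.2

By Girsanov's theorem, the Kullback–Leibler divergence between two laws of the form (1.1) is half the expected integrated squared difference of their drifts. The expectation is taken under the first law. For the two information inequalities used below, see Tsybakov (2009, Chapter 2).

(a) We have $\mathrm{KL}(P,P_t)=\bar A_j(t)/2$. The Bretagnolle–Huber inequality states that $P(\mathcal E)+P_t(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P,P_t)}$ for every event $\mathcal E$. Take $\mathcal E=\{|\check\tau-\tau_j|\ge\varrho\}$.

(b) We use the standard second-moment argument for a segment in an unknown position. Put $n=\lfloor T/\Delta\rfloor-2$, and let $P_0$ be the law with $\theta\equiv(0,a)$. For $1\le i\le n$, let $P_i$ add $\kappa\varphi_1$ to the drift on $[i\Delta,(i+1)\Delta]$.

Under $P_0$, the ratios $dP_i/dP_0$ are independent, with mean $1$ and second moment $e^{\kappa^2\Delta}$. Let $\bar Z$ be their average and $\check m$ the estimator. By the Cauchy–Schwarz inequality,

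$$\tfrac12\le E_0\big[\bar Z\,1\{\check m\ne0\}\big]\le\alpha+\big(\alpha e^{\kappa^2\Delta}/n\big)^{1/2}.$$

Since $\alpha\le1/4$, we obtain $e^{\kappa^2\Delta}\ge n/(16\alpha)$.

(c) Put $n=\lfloor\sqrt T\rfloor$, $K=(\log T)^{1/4}$, $s_i=T/2+i$ and $\epsilon_i=Ke^{-s_i}$. For $1\le i\le n$, let $P_i$ change at $s_i$ from $(0,-1+\epsilon_i)$ to $(T^{-1/4},-1)$. Let $P_0$ change at $T/2$ from $(0,-1)$ to $(T^{-1/4},-1)$. For large $T$ these models are in the stated class.

For $t\le s_i$ we have $E_iX_t^2\le e^{2t}/2$. Therefore

$$\mathrm{KL}(P_i,P_0)\le\epsilon_i^2\int_0^{s_i}E_iX_t^2\,dt+nT^{-1/2}\le K^2+1 .$$

By Fano's inequality, any rule identifies $i$ with average success probability at most $(K^2+1+\log2)/\log n$, which tends to zero. Hence $\max_iP_i(|\check\tau-s_i|\ge1/2)\to1$.

Since $\max_i\epsilon_iT\to0$, we have $\operatorname{Var}_iX_t\ge ce^{2s_i}$ for $|t-s_i|\le1/2$. Under $P_i$, it follows that

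$$\bar A_1(t)\ge c\,\epsilon_i^2e^{2s_i}=c\sqrt{\log T}\qquad\text{whenever }|t-s_i|\ge1/2.\qquad∎$$
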